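# On homogeneous normalized random measures with monotone predictive structure

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Favaro, Prünster and Walker derived the posterior distribution of the number of new species under the generalized Dirichlet process with integer parameter $\gamma$, a prior whose predictions depend on the observed frequencies. We extend this distribution to all homogeneous normalized random measures with independent increments and study how the frequencies act on it. The main result identifies the Lévy measures for which, whatever the total mass parameter, the probability of a new species never decreases when an observed species is split in two. It does the same for merging two species and for making two frequencies more even. In each case the property is equivalent to the existence of couplings under which the entire sets of future discovery times are nested. For the generalized Dirichlet process with real $\gamma\neq1$, splitting strictly raises every discovery probability if $\gamma>1$ and strictly lowers it if $\gamma<1$. For a given sample size $n$, these probabilities determine the frequencies. For fixed parameters of this process, the law of the discovery times is within $O(n^{-2})$ in total variation of a Dirichlet one with adjusted sample size, uniformly over samples, and this uniform rate is optimal.

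*Key words:* Bayesian non-parametrics, coupling, discovery probability, generalized Dirichlet process, majorization, normalized random measures, species sampling

## 1. Introduction

Consider an exchangeable sequence $(X_n)_{n\ge1}$ of species labels in a Polish space $\mathbb X$, directed by an almost surely discrete random probability measure (r.p.m.) $\tilde P$. The first $n$ observations display $K_n=k$ species $X_1^*,\dots,X_k^*$ with frequencies $\mathbf n=(n_1,\dots,n_k)$. We call $\mathbf n$ a frequency vector of size $n$ and disregard the order of its entries. Future discoveries are recorded by the random set

$$\mathcal N=\{i\ge1:\ X_{n+i}\notin\{X_1,\dots,X_{n+i-1}\}\},$$

whose conditional law given the sample is denoted by $\mathcal L_{\mathbf n}$. This law answers the two classical prediction problems. The number of new species in $m$ further draws is $K_m^{(n)}=|\mathcal N\cap\{1,\dots,m\}|$, and the discovery probability $\hat D_m(\mathbf n)$ is the conditional probability that $m+1\in\mathcal N$.

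For the Gibbs-type priors of Gnedin & Pitman (2005), both problems were solved by Lijoi *et al.* (2007). See Favaro *et al.* (2013), De Blasi *et al.* (2015) and Lijoi *et al.* (2026) for later developments. Under those priors $\mathcal L_{\mathbf n}$ depends on the sample through $n$ and $k$ alone. To bring in the frequencies, Favaro *et al.* (2011) turned to the generalized Dirichlet process (Regazzini *et al.*, 2003; Lijoi *et al.*, 2005), a normalized random measure with independent increments (NRMI). For integer values of its parameter $\gamma$, their proposition 3 expresses the posterior distribution of $K_m^{(n)}$ through sums of $\gamma^k$ integrals of Lauricella functions. The one-step predictive rule for real $\gamma$ is treated by Lau (2013), and another prior with frequency-dependent discovery probability appears in Mena *et al.* (2026).

Such formulae involve the frequencies, but they do not reveal in which direction, or by how much, the frequencies move the prediction. Favaro *et al.* (2011) examined this numerically for two samples of size 30. De Blasi *et al.* (2015, section 2) named two obstacles to the use of frequency-dependent priors: they have to be analysed one at a time, and it is unclear how to choose them so as to express an opinion about learning from the frequencies.

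This study addresses both obstacles for homogeneous NRMIs. Proposition 1 gives the posterior distribution of $K_m^{(n)}$ for every such prior. The main result, proposition 2, concerns three elementary changes of the sample: splitting a species, merging two species, and evening out two frequencies. For each, it gives a necessary and sufficient condition on the Lévy measure for the change never to lower $\hat D_0$, at any value of the total mass parameter. Under that condition the change enlarges the whole set $\mathcal N$ in a suitable coupling. No regularity of the Lévy measure is assumed. Propositions 3 and 4 then determine the direction and the size of the effect for the generalized Dirichlet process with any real $\gamma\ne1$.

Splitting and evening out are the operations behind the diversity ordering of Patil & Taillie (1982). Lee & Sang (2022) used the second to compare prior probabilities of Gibbs partitions. We are not aware of an earlier characterization of their effect on species prediction.

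Section 2 collects the required facts on NRMIs. Section 3 states and discusses the results, and section 4 applies them to the numerical example of Favaro *et al.* (2011). All proofs are in the Appendix.

## 2. Homogeneous NRMIs

Throughout, $\rho$ is a measure on $(0,\infty)$ with infinite total mass and $\int\min(1,s)\rho(ds)<\infty$, and $\alpha$ is a non-atomic measure on $\mathbb X$ with total mass $a\in(0,\infty)$.

**Definition 1** (Regazzini *et al.*, 2003). *Let $\tilde\xi$ be the completely random measure (CRM) whose jumps and locations form a Poisson process with intensity $\rho(ds)\alpha(dx)$, and let $T=\tilde\xi(\mathbb X)$. Then $\tilde P=\tilde\xi/T$ is the homogeneous NRMI with parameters $\rho$ and $\alpha$.*

For $u>0$ and $r\ge1$, put

$$\psi(u)=\int(1-e^{-us})\rho(ds),\qquad \kappa_r(u)=\int s^re^{-us}\rho(ds),\qquad \chi(u)=u\kappa_1(u),$$

and $\kappa_{\mathbf n}=\prod_j\kappa_{n_j}$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process, independent of $\tilde\xi$ and of the observations, and set $U_n=\Gamma_n/T$. We write $\mathbb P_{\mathbf n}$ and $\mathbb E_{\mathbf n}$ for conditioning on a given partition of the sample with frequencies $\mathbf n$. The labels are independent of the jumps and of the partition, so they play no role.

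We use the following results of James *et al.* (2009); see also Pitman (2003). The probability of a given partition with frequencies $\mathbf n$ is

$$p(\mathbf n)=\frac{a^k}{\Gamma(n)}\int_0^\infty u^{n-1}e^{-a\psi(u)}\kappa_{\mathbf n}(u)\,du. \tag{1}$$

Under $\mathbb P_{\mathbf n}$, the variable $U_n$ has density

$$f_{\mathbf n}(u)\propto u^{n-1}e^{-a\psi(u)}\kappa_{\mathbf n}(u). \tag{2}$$

Given the sample and $U_n=u$,

$$\tilde\xi=\tilde\xi^{(u)}+\sum_{j=1}^kJ_j\delta_{X_j^*}, \tag{3}$$

where $\tilde\xi^{(u)},J_1,\dots,J_k$ are independent, $\tilde\xi^{(u)}$ is a CRM with intensity $e^{-us}\rho(ds)\alpha(dx)$, and $J_j$ has law $s^{n_j}e^{-us}\rho(ds)/\kappa_{n_j}(u)$. By (1),

$$\hat D_0(\mathbf n)=\frac{p(\mathbf n,1)}{p(\mathbf n)}=\frac an\,\mathbb E_{\mathbf n}[\chi(U_n)]. \tag{4}$$

*Example 1.* For $\theta,\nu>0$, let $\mathcal B_{\theta,\nu}$ be the law of the random set that contains each $i\ge1$ independently with probability $\theta/(\theta+\nu+i-1)$. The choice $\rho(ds)=s^{-1}e^{-s}ds$ gives the Dirichlet process (Ferguson, 1973). By the urn scheme of Blackwell & MacQueen (1973), it has $\mathcal L_{\mathbf n}=\mathcal B_{a,n}$ for every $\mathbf n$.

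*Example 2.* The generalized Dirichlet process with parameter $\gamma>0$ has

$$\rho(ds)=\frac{h(s)}s\,ds,\qquad h(s)=\frac{1-e^{-\gamma s}}{e^s-1},\qquad \psi(u)=\log\frac{\Gamma(1+\gamma+u)}{\Gamma(1+\gamma)\Gamma(1+u)}.$$

It is the Dirichlet process when $\gamma=1$. Set $\theta=a\gamma$, $\beta=(\gamma+1)/2$ and $\phi=\log(h/\gamma)$. Then

$$\phi(s)=-\beta s+\log\frac{\sinh(\gamma s/2)}{\gamma\sinh(s/2)},\qquad \phi''(s)=\frac1{4\sinh^2(s/2)}-\frac{\gamma^2}{4\sinh^2(\gamma s/2)}. \tag{5}$$

Since $x/\sinh x$ is strictly decreasing, $\phi''$ has the sign of $\gamma-1$. Thus $\phi'$ runs monotonically from $\phi'(0)=-\beta$ to $\phi'(\infty)=-1$, and $h$ is strictly decreasing. Moreover, $\phi(0)=0$, $\phi''(0)=(\gamma^2-1)/12$, and $\phi''$ and $\phi'''$ are bounded.

## 3. A class of r.p.m.s with monotone predictive structure

We begin by extending proposition 3 of Favaro *et al.* (2011) to an arbitrary $\rho$. Let $(x)_m=x(x+1)\cdots(x+m-1)$, and define the partial Bell polynomials by $(\sum_{i\ge1}w_iy^i/i!)^r/r!=\sum_sB_{s,r}(w_\bullet)y^s/s!$. Put

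$$w_i(u)=\frac{\partial^i}{\partial y^i}\,\psi\Big(\frac u{1-y}\Big)\Big|_{y=0}=\sum_{l=1}^i(-1)^{l-1}\frac{i!}{l!}\binom{i-1}{l-1}u^l\kappa_l(u).$$

**Proposition 1.** *For every homogeneous NRMI and $0\le j\le m$,*

$$\mathbb P_{\mathbf n}(K_m^{(n)}=j)=\int_0^\infty\Bigg\{\sum_{r=j}^m(-1)^{r-j}\binom rja^r\sum_{s=r}^m\binom ms\frac{(n)_{m-s}}{(n)_m}B_{s,r}(w_\bullet(u))\Bigg\}f_{\mathbf n}(u)\,du. \tag{6}$$

*Moreover, $\hat D_m(\mathbf n)=\mathbb E_{\mathbf n}[K_{m+1}^{(n)}]-\mathbb E_{\mathbf n}[K_m^{(n)}]$, where*

$$\mathbb E_{\mathbf n}[K_m^{(n)}]=a\sum_{s=1}^m\binom ms\frac{(n)_{m-s}}{(n)_m}\int_0^\infty w_s(u)f_{\mathbf n}(u)\,du .$$

The proof combines (3) with the classical device of Poissonization. In the setting of Favaro *et al.* (2011), where $\gamma$ is an integer,

$$w_i(u)=(i-1)!\sum_{l=1}^\gamma\Big\{1-\Big(\frac l{l+u}\Big)^i\Big\},\qquad f_{\mathbf n}(u)\propto u^{n-1}\prod_{l=1}^\gamma(l+u)^{-a}\prod_{j=1}^k\sum_{l=1}^\gamma(l+u)^{-n_j}.$$

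A single integral of elementary functions therefore replaces their sum over $\gamma^k$ indices.

The kernel in (6) is an alternating sum, so a different argument is needed to compare two samples. The comparisons of interest are the following.

**Definition 2.** *A* split *replaces an entry $r+q$ of a frequency vector by two entries $r,q\ge1$. A* merger *is the inverse of a split. A* transfer *replaces two entries $r,q$ with $r\ge q+2$ by $r-1,q+1$.*

All three moves preserve $n$. A transfer also preserves $k$, so it has no effect on $\mathcal L_{\mathbf n}$ under a Gibbs-type prior. We can now state the main result.

**Proposition 2.** *Fix $\rho$ and one of the three types of move. The following statements are equivalent.*

*(i) For every $a>0$, one has $\hat D_0(\mathbf n)\le\hat D_0(\mathbf n')$ whenever $\mathbf n'$ results from $\mathbf n$ by one move.*

*(ii) For every $a>0$, whenever $\mathbf n'$ results from $\mathbf n$ by finitely many moves, there are random sets $\mathcal N\sim\mathcal L_{\mathbf n}$ and $\mathcal N'\sim\mathcal L_{\mathbf n'}$ with $\mathcal N\subseteq\mathcal N'$ almost surely.*

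*(iii) One has $\rho(ds)=s^{-1}h(s)\,ds$ with $h$ non-increasing and right-continuous. Moreover, for every $c\in(0,1)$, the function $H_c(s)=h(s)/h(cs)$, with $0/0=0$, satisfies*

- *for splits: $H_c(x+y)\ge H_c(x)H_c(y)$ for all $x,y>0$;*
- *for mergers: $H_c(x+y)\le H_c(x)H_c(y)$ for all $x,y>0$;*
- *for transfers: $H_c>0$ and $\log H_c$ is convex.*

Statement (i) concerns only the next draw. Statement (ii) orders the entire future: $K_m^{(n)}$ increases stochastically for all $m$ simultaneously, every $\hat D_m$ increases, and the waiting time for the $j$th new species decreases stochastically. The necessity of (iii) uses (i) for arbitrarily large $a$, and no converse is claimed for a single value of $a$.

Condition (iii) is easy to check when $h$ is positive and continuously differentiable. With $\varepsilon(s)=sh'(s)/h(s)$,

$$\log H_c(s)=\int_c^1\varepsilon(ts)\,\frac{dt}t,\qquad \varepsilon(s)=\lim_{c\uparrow1}\frac{\log H_c(s)}{1-c}. \tag{7}$$

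The three conditions then say that $\varepsilon\le0$ and that $\varepsilon$ is, respectively, superadditive, subadditive or convex.

If such a non-increasing $h$ is log-convex, then $\varepsilon(s)/s$ is non-decreasing, so $\varepsilon$ is superadditive and splits favour discoveries. This covers all normalized generalized gamma convolutions, for which $h$ is completely monotone. If instead $h$ is log-concave, mergers favour discoveries. The Dirichlet process, with $\varepsilon(s)=-s$, belongs to both classes.

A non-positive convex function on $(0,\infty)$ is superadditive, so the condition for transfers implies the one for splits. It therefore characterizes the Lévy measures for which, at every $a$, predictions are monotone in the full majorization order, with more even samples promising more discoveries. An example is $h(s)=(1+s)^{-b}$ with $b>0$. This prior is not of Gibbs type, since the only Gibbs-type NRMIs are the Dirichlet and normalized generalized gamma processes (Lijoi *et al.*, 2008).

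For the generalized Dirichlet process the conclusions can be sharpened.

**Proposition 3.** *Consider the generalized Dirichlet process with $a>0$ and real $\gamma>0$, $\gamma\ne1$.*

*(i) Let $\mathbf n'$ result from $\mathbf n$ by one or more splits. If $\gamma>1$, there is a coupling with $\mathcal N\subseteq\mathcal N'$, and $\hat D_m(\mathbf n)<\hat D_m(\mathbf n')$ for every $m\ge0$. If $\gamma<1$, the inclusion and the inequalities are reversed.*

*(ii) If $\mathbf n$ and $\mathbf n'$ have the same size and $\hat D_m(\mathbf n)=\hat D_m(\mathbf n')$ for all $m\ge0$, then $\mathbf n=\mathbf n'$.*

*(iii) If $a$ is sufficiently large, depending on $\gamma$, then some transfers strictly raise $\hat D_0$ and others strictly lower it.*

Favaro *et al.* (2011) describe their estimators as using all the information in the sample. Part (ii) proves this in a precise sense: no proper reduction of the frequency vector preserves the predictions. Part (iii) shows that the information need not be used in a way that consistently rewards evenness.

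It remains to measure the effect. Write $d_{\rm TV}$ for the total variation distance, recall that $\theta=a\gamma$, and define the adjusted sample size $n^*=n^*(\mathbf n)>0$ by

$$\hat D_0(\mathbf n)=\theta/(\theta+n^*). \tag{8}$$

**Proposition 4.** *Consider the generalized Dirichlet process with $a>0$ and real $\gamma>0$, $\gamma\ne1$. There are constants $C_1,C_2>0$, depending only on $(a,\gamma)$, such that for all sufficiently large $n$,*

$$\max_{\mathbf n}\ d_{\rm TV}(\mathcal L_{\mathbf n},\mathcal B_{\theta,n^*})\le C_2n^{-2}, \tag{9}$$

$$\inf_{\theta',\nu>0}\ d_{\rm TV}(\mathcal L_{(1,\dots,1)},\mathcal B_{\theta',\nu})\ge C_1n^{-2}, \tag{10}$$

$$C_1n^{-1}\le\max_{\mathbf n,\mathbf n'}\ d_{\rm TV}(\mathcal L_{\mathbf n},\mathcal L_{\mathbf n'})\le C_2n^{-1}, \tag{11}$$

*where all frequency vectors have size $n$.*

By (11), the largest effect of the frequencies is of exact order $1/n$. By (9), the single number $\hat D_0(\mathbf n)$ captures this effect up to $O(n^{-2})$. In particular, the Dirichlet formula for the law of $K_m^{(n)}$, evaluated at $(\theta,n^*)$, approximates (6) to that order uniformly in $m$. By (10), no other choice of Dirichlet parameters gives a better uniform rate. For Gibbs-type priors, approximations of the one-step predictive rule in a similar spirit are due to Arbel & Favaro (2021).

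## 4. Illustration

Favaro *et al.* (2011, table 1) take $n=m=30$ and three generalized Dirichlet priors. They report the coverage $1-\hat D_0$ and the estimate $\mathbb E_{\mathbf n}[K_{30}^{(30)}]$ for the samples $(30)$ and $(1,\dots,1)$. Table 1 repeats their values. It adds $n^*$, computed from (8) and their rounded coverage, and the approximation $\sum_{i=1}^{30}\theta/(\theta+n^*+i-1)$ suggested by proposition 4.

*Table 1. Reported estimates and their Dirichlet approximations*

| $(a,\gamma)$ | Sample | Coverage | $n^*$ | Reported estimate | Approximation |
|---|---|---|---|---|---|
| $(2.61,5)$ | $(30)$ | 0.760 | 41.3 | 5.703 | 5.78 |
| $(2.61,5)$ | $(1,\dots,1)$ | 0.702 | 30.7 | 6.831 | 6.87 |
| $(1.45,10)$ | $(30)$ | 0.781 | 51.7 | 5.343 | 5.45 |
| $(1.45,10)$ | $(1,\dots,1)$ | 0.683 | 31.2 | 7.309 | 7.38 |
| $(1.04,15)$ | $(30)$ | 0.795 | 60.5 | 5.100 | 5.21 |
| $(1.04,15)$ | $(1,\dots,1)$ | 0.669 | 31.5 | 7.688 | 7.75 |

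Every frequency vector of size 30 lies on a chain of splits from $(30)$ to $(1,\dots,1)$. By proposition 3, the two reported values for each prior are therefore the extremes over all 5604 frequency vectors. The two corresponding posterior distributions of $K_{30}^{(30)}$ bound all the others in the stochastic order. With $\gamma<1$ the two samples would exchange roles, and seeing only distinct species would give the smallest prediction.

The approximation is within 2.5% of the reported estimate in all six cases, although $n$ is only about twice $\theta$.

## Appendix

We use standard facts on the stochastic order (Shaked & Shanthikumar, 2007, chapter 1). If two densities satisfy $f_1(t)f_2(s)\le f_1(s)f_2(t)$ for $s<t$, then $f_1$ is stochastically smaller than $f_2$. Reweighting any law by a non-increasing function makes it stochastically smaller. The order is preserved by sums of independent variables. The letter $C$ denotes a finite constant that may change from line to line.

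### Proof of proposition 1

Fix $y\in(0,1)$ and let $M$ be the number of $i>n$ with $\Gamma_i\le\Gamma_n/(1-y)$. Then $M$ is independent of the observations, and $\mathbb P(M=m)=(n)_my^m(1-y)^n/m!$.

Given $\tilde\xi$, the sample and $U_n=u$, the variable $M$ is Poisson with mean $Tuy/(1-y)$. The atoms of $\tilde\xi$ therefore appear among $X_{n+1},\dots,X_{n+M}$ independently, an atom of mass $s$ with probability $1-e^{-suy/(1-y)}$. By (3), given only the sample and $U_n=u$, the variable $K_M^{(n)}$ is Poisson with mean $a\{\psi(u/(1-y))-\psi(u)\}$. Its $r$th binomial moment yields

$$\sum_{m\ge0}\frac{(n)_m}{m!}y^m\,\mathbb E_{\mathbf n}\binom{K_m^{(n)}}r=\frac{a^r}{r!\,(1-y)^n}\int_0^\infty\Big\{\psi\Big(\frac u{1-y}\Big)-\psi(u)\Big\}^rf_{\mathbf n}(u)\,du .$$

For complex $|y|\le1/2$, the number $\zeta=u/(1-y)$ has positive real part, and $|\psi(\zeta)|\le\int\min(2,2us)\rho(ds)\le4\psi(u)$. The function $\psi^rf_{\mathbf n}$ is integrable, because $\psi^r\le Ce^{a\psi/2}$ and (1) is finite with $a/2$ in place of $a$. By Cauchy's formula we may extract the coefficient of $y^m$ under the integral:

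$$\mathbb E_{\mathbf n}\binom{K_m^{(n)}}r=a^r\sum_{s=r}^m\binom ms\frac{(n)_{m-s}}{(n)_m}\int_0^\infty B_{s,r}(w_\bullet(u))f_{\mathbf n}(u)\,du .$$

The case $r=1$ gives the mean. The identity $1_{\{K=j\}}=\sum_{r\ge j}(-1)^{r-j}\binom rj\binom Kr$ gives (6). ∎

### A coupling lemma

Let $S_n=\sum_{j\le K_n}\tilde\xi(\{X_j^*\})$ be the unnormalized mass of the species seen in $n$ draws. The next proof shows that $(S_n)$ is a Markov chain, akin to the chain of residual masses in Perman *et al.* (1992). It then applies the usual coupling of stochastically monotone chains (Daley, 1968).

**Lemma 1.** *Suppose that $\rho(ds)=s^{-1}h(s)ds$ with $h$ non-increasing, and let $\mathbf n,\mathbf n'$ have size $n$. If $S_n$ is stochastically smaller under $\mathbb P_{\mathbf n'}$ than under $\mathbb P_{\mathbf n}$, there are $\mathcal N\sim\mathcal L_{\mathbf n}$ and $\mathcal N'\sim\mathcal L_{\mathbf n'}$ with $\mathcal N\subseteq\mathcal N'$.*

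*Proof.* For $x>0$ let $V_N(x)=\Gamma(N)^{-1}\int_0^\infty u^{N-1}e^{-ux-a\psi(u)}du$. Integrating out $U_N$ in (1)–(3) shows that the joint law of the partition of $N$ observations and the masses of their species is

$$a^kV_N(s_1+\dots+s_k)\prod_{j=1}^ks_j^{n_j}\rho(ds_j).$$

Divide the expression for $N+1$ draws, the last of which is new, by that for $N$ draws. Given the partition and the masses at time $N$, a new species with mass in $ds$ thus appears with probability $a\,h(s)V_{N+1}(S_N+s)\,ds/V_N(S_N)$. Otherwise $S_{N+1}=S_N$. Hence $(S_N)_{N\ge n}$ is a Markov chain whose transitions do not depend on $\mathbf n$, and $\mathcal N=\{i:S_{n+i}>S_{n+i-1}\}$.

The chain has two monotonicity properties. First, $\bar F_N(y\mid x)=\mathbb P(S_{N+1}>y\mid S_N=x)$ equals 1 for $x>y$, while

$$\bar F_N(y\mid x)=\frac a{V_N(x)}\int_y^\infty h(t-x)V_{N+1}(t)\,dt\qquad\text{for }x\le y.$$

As $h$ and $V_N$ are non-increasing, $\bar F_N(y\mid x)$ is non-decreasing in $x$.

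Second, the probability of a jump from $x$ is

$$d_N(x)=\bar F_N(x\mid x)=\frac aN\,\frac{\int_0^\infty\chi(u)u^{N-1}e^{-ux-a\psi(u)}du}{\int_0^\infty u^{N-1}e^{-ux-a\psi(u)}du}.$$

The function $\chi(u)=\int_0^\infty e^{-t}h(t/u)\,dt$ is non-decreasing, and raising $x$ reweights $u$ by a decreasing function. So $d_N$ is non-increasing.

For $v\in(0,1)$, let $\Phi_N(x,v)=\inf\{y:\bar F_N(y\mid x)\le v\}$. This is non-decreasing in $x$, and it exceeds $x$ exactly when $v<d_N(x)$. Start two chains from $S'_n\le S_n$, with the laws given by $\mathbb P_{\mathbf n'}$ and $\mathbb P_{\mathbf n}$. Update both by $\Phi_N(\cdot,v_N)$, using the same independent uniform variables $v_N$. Then $S_N'\le S_N$ for all $N$. Whenever $S$ jumps, $v_N<d_N(S_N)\le d_N(S'_N)$, so $S'$ jumps too. ∎

### A localization lemma

Write $(\mathbf b,\mathbf d)$ for the concatenation of two frequency vectors. Put $\ell_r(u)=u^r\kappa_r(u)/r!$, so that $\ell_1=\chi$ and $\sum_{r\ge1}\ell_r=\psi$.

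**Lemma 2.** *Let $\mathbf b,\mathbf b'$ have the same size $b$, and put $R=\kappa_{\mathbf b'}/\kappa_{\mathbf b}$. If $\chi'(u_0)R'(u_0)<0$ for some $u_0>0$, then for every sufficiently large $a$ there is a $\mathbf d$ with $\hat D_0(\mathbf b',\mathbf d)<\hat D_0(\mathbf b,\mathbf d)$.*

*Proof.* Let $U,U^*$ be independent with density $f=f_{(\mathbf b,\mathbf d)}$. Since $f_{(\mathbf b',\mathbf d)}\propto Rf$, formula (4) shows that $\hat D_0(\mathbf b',\mathbf d)-\hat D_0(\mathbf b,\mathbf d)$ has the sign of

$$\mathbb E[\{\chi(U)-\chi(U^*)\}\{R(U)-R(U^*)\}]. \tag{12}$$

Choose a compact interval $I\subset(0,\infty)$, with $u_0$ in its interior, and $c_0>0$ such that

$$\{\chi(u)-\chi(v)\}\{R(u)-R(v)\}\le-c_0(u-v)^2\qquad(u,v\in I).$$

We shall select $\mathbf d$ so that $f$ concentrates on $I$.

For $L\ge1$ let $\lambda=\sum_{r\le L}\ell_r(u_0)$. By Jensen's inequality,

$$F(u):=\sum_{r\le L}\ell_r(u_0)\log\frac{\ell_r(u)}{\ell_r(u_0)}+\lambda-\psi(u)\ \le\ \lambda\log\frac{\psi(u)}\lambda+\lambda-\psi(u).$$

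The right side is strictly concave in $\psi(u)$, with maximum 0 at $\psi(u)=\lambda$, and $\psi$ is strictly increasing. As $L\to\infty$, we have $\lambda\to\psi(u_0)$ and $F(u_0)\to0$. For large $L$, the right side is bounded outside $I$ by its larger value at the endpoints of $I$, which has a negative limit. We can therefore fix $L$ and $\eta>0$ such that $F\le F(u_0)-\eta$ outside $I$.

For $a\ge2$, let $\mathbf d$ contain $\lceil(a-1)\ell_r(u_0)\rceil$ entries equal to $r$, for each $r\le L$. Then $f\propto A_ae^{(a-1)F}$, where

$$A_a(u)=u^{b-1}\kappa_{\mathbf b}(u)e^{-\psi(u)}\prod_{r\le L}\ell_r(u)^{t_r}$$

and the rounding errors $t_r$ lie in $[0,1)$. On $I$, the functions $A_a$ are bounded above and away from zero, uniformly in $a$. Let $\Xi=(1+\chi)(1+R)$. Since $\ell_r\le\psi$,

$$\Xi A_a\le Cu^{b-1}(\kappa_{\mathbf b}+\kappa_{\mathbf b'})e^{-\psi/2},$$

which is integrable by (1). As $F$ is Lipschitz on $I$, the normalizing constant of $A_ae^{(a-1)F}$ is at least $(Ca)^{-1}\exp\{(a-1)\max_IF\}$. Consequently, for a constant $C_0$ independent of $a$,

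$$\sup_If\le C_0a,\qquad \mathbb E[\Xi(U);U\notin I]\le C_0ae^{-\eta a}.$$

The integrand in (12) is bounded in absolute value by $\Xi(U)\Xi(U^*)$. So the event $(U,U^*)\notin I^2$ contributes $O(ae^{-\eta a})$. The event that $(U,U^*)\in I^2$ and $|U-U^*|\le(8C_0a)^{-1}$ has probability at most $1/4$. For large $a$, the contribution of $I^2$ is therefore at most $-c_0(8C_0a)^{-2}/2$, and (12) is negative. ∎

### Proof of proposition 2

Clearly (ii) implies (i).

**(iii) implies (ii).** Let one move turn $\mathbf n=(\mathbf b,\mathbf d)$ into $\mathbf n'=(\mathbf b',\mathbf d)$, where $\mathbf d$, possibly empty, lists the untouched entries. Let $g_{\mathbf b}$ be the convolution of the functions $s^{b_j-1}h(s)$, so that its Laplace transform is $\kappa_{\mathbf b}$. In particular,

$$g_{(r,q)}(t)=t^{r+q-1}\int_0^1x^{r-1}(1-x)^{q-1}h(tx)h(t(1-x))\,dx .$$

We claim that

$$g_{\mathbf b'}(t)g_{\mathbf b}(ct)\le g_{\mathbf b'}(ct)g_{\mathbf b}(t)\qquad(t>0,\ 0<c<1). \tag{13}$$

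The identity $h(s)=H_c(s)h(cs)$ gives $g_{(r+q)}(t)=c^{1-r-q}H_c(t)g_{(r+q)}(ct)$. Under the condition for splits it also gives $g_{(r,q)}(t)\le c^{1-r-q}H_c(t)g_{(r,q)}(ct)$. Under the condition for mergers it gives the opposite inequality. This proves (13) in these two cases.

For a transfer from $\mathbf b=(r,q)$, fold the integrals at $x=1/2$. Put $z=\log\{x/(1-x)\}$ and $e=(r-q)/2\ge1$. Then $g_{\mathbf b'}(t)/g_{\mathbf b}(t)$ is the mean of $\cosh((e-1)z)/\cosh(ez)$, a non-increasing function of $x\in(1/2,1)$, under the density proportional to

$$\{x(1-x)\}^{(r+q)/2-1}\cosh(ez)\,h(tx)h(t(1-x)).$$

The ratio of this density at $t$ to that at $ct$ is proportional to $H_c(tx)H_c(t(1-x))$. By log-convexity, this is non-decreasing in $x\in(1/2,1)$. Hence the mean at $t$ is at most the mean at $ct$, which is (13).

Let $Y_{\mathbf b}(u)$ have density $e^{-ut}g_{\mathbf b}(t)/\kappa_{\mathbf b}(u)$. By (13), $Y_{\mathbf b'}(u)$ is stochastically smaller than $Y_{\mathbf b}(u)$. With $R=\kappa_{\mathbf b'}/\kappa_{\mathbf b}$, it follows that

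$$(\log R)'(u)=\mathbb E[Y_{\mathbf b}(u)]-\mathbb E[Y_{\mathbf b'}(u)]\ge0 .$$

As $f_{\mathbf n'}\propto Rf_{\mathbf n}$, the move makes $U_n$ stochastically larger.

By (3), given $U_n=u$, the variable $S_n$ is the sum of independent copies of $Y_{\mathbf b}(u)$ and $Y_{\mathbf d}(u)$, the latter being 0 if $\mathbf d$ is empty. This sum decreases stochastically when $u$ increases, and also when $\mathbf b$ is replaced by $\mathbf b'$. So each move makes $S_n$ stochastically smaller. By transitivity, lemma 1 gives (ii).

The independent term $\tilde\xi^{(u)}(\mathbb X)$ has the prior law of $T$ reweighted by $e^{-uT}$, so it too decreases stochastically in $u$. We record for later use that

$$\text{under (iii), each move makes the posterior law of $T$ stochastically smaller.} \tag{14}$$

**(i) implies (iii).** Put $\mu_r=\kappa_{r+1}/\kappa_r=-(\log\kappa_r)'$. Call a sequence indexed by $r\ge1$ *admissible* if it is superadditive, subadditive or convex, according as the moves are splits, mergers or transfers.

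*Step 1: $\chi'\ge0$, and $(\mu_r(u))_r$ is admissible for every $u$.* For a split, $(\log R)'=\mu_{r+q}-\mu_r-\mu_q$, and for a merger it is the negative of this. For the transfer from $(r+2,r)$ to $(r+1,r+1)$, it is $\mu_{r+2}-2\mu_{r+1}+\mu_r$. By (i) and lemma 2, each such function $\Delta$ of the relevant type satisfies $\chi'\Delta\ge0$.

The function $\chi$ is analytic and positive, and $\chi(0+)=0$ because $\chi\le\psi$. So $\chi'$ has isolated zeros and is positive somewhere. Suppose that it changes sign at a point $u_0$. Then every $\Delta$ vanishes at $u_0$, and in all three cases $\mu_r(u_0)=A+Br$ with $B\ge0$ and $A+B>0$.

The probability measure $se^{-u_0s}\rho(ds)/\kappa_1(u_0)$ then has $j$th moment $\prod_{r=1}^j(A+Br)$. If $B=0$ it is a point mass, which is impossible since $\rho$ is infinite. If $B>0$ it is a gamma law, as gamma laws are determined by their moments. Thus $\rho(ds)\propto s^{-1-\sigma}e^{-\tau s}ds$, and the assumptions on $\rho$ force $0\le\sigma<1$, $\tau\ge0$ and $\sigma+\tau>0$. But then $\chi'(u)$ is a positive multiple of $(u+\tau)^{\sigma-2}(\tau+\sigma u)$, which does not change sign.

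This contradiction shows that $\chi'>0$ outside an isolated set. By continuity, every $\Delta$ is non-negative.

*Step 2: each $\ell_r$ is non-decreasing.* Fix $u$ and put $e_r=u\mu_r(u)-r=-u(\log\ell_r)'(u)$. By step 1, $(e_r)$ is admissible and $e_1\le0$. For mergers, $e_r\le re_1\le0$.

In the other two cases, suppose that $e_r>0$ for some $r$. Then $e_i\ge0$ for all large $i$. For transfers this follows from convexity and $e_1\le0$. For splits it follows from $e_{qr+j}\ge qe_r+e_j$, $1\le j\le r$. Since $(i+1)\ell_{i+1}(u)=(i+e_i)\ell_i(u)$, the positive sequence $i\ell_i(u)$ is eventually non-decreasing. This contradicts $\sum_i\ell_i(u)<\infty$.

*Step 3: existence of $h$.* We use the Post–Widder approximants $h_r(s)=r\ell_r(r/s)$, which are non-increasing by step 2. For continuous $\varphi$ with compact support in $(0,\infty)$,

$$\int\varphi(s)h_r(s)\frac{ds}s=\int\mathbb E[\varphi(rt/\Gamma_r)]\,\rho(dt)\longrightarrow\int\varphi\,d\rho\qquad(r\to\infty).$$

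Dominated convergence applies because $|\varphi(s)|\le C\min(1,s)$ and $\mathbb E[r/\Gamma_r]\le2$ for $r\ge2$. The monotone functions $h_r$ are therefore uniformly bounded on compact sets. Helly's selection theorem yields a non-increasing $h$, which we take right-continuous, with $\rho(ds)=s^{-1}h(s)ds$.

*Step 4: the condition on $H_c$.* Now $r\ell_r(u)=\mathbb E[h(\Gamma_r/u)]$. Also $h(s)\le C(1+1/s)$, since $h$ is non-increasing and integrable near 0. If $r\to\infty$ and $r/u\to x>0$, then $\Gamma_r/u\to x$ in probability and $u/\Gamma_r$ is eventually bounded in $L^2$. Hence $r\ell_r(u)\to h(x)$ whenever $h$ is continuous at $x$.

By step 1, the sequence

$$\log\frac{r\ell_r(u)}{r\ell_r(u/c)}=r\log c+\int_u^{u/c}\mu_r(v)\,dv$$

is admissible. Apply this at the indices $2\lceil ux/2\rceil$ and $2\lceil uy/2\rceil$, together with their sum or their midpoint. Exponentiate, clear denominators and let $u\to\infty$. For splits we obtain

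$$h(x+y)h(cx)h(cy)\ge h(x)h(y)h(cx+cy), \tag{15}$$

and for mergers the opposite inequality. For transfers we obtain, with $z=(x+y)/2$,

$$h(x)h(y)h(cz)^2\ge h(z)^2h(cx)h(cy). \tag{16}$$

These inequalities hold for almost all $(x,y)$, and hence for all by right-continuity.

For mergers, either $H_c(x+y)=0$ or all factors are positive and we may divide. For splits, (15) with $y=x$ and $c=1/2$ shows that $h(x)>0$ implies $h(2x)>0$. For transfers, (16) with $y=3x$ and $c=1/2$ shows that $h(2x)>0$ implies $h(3x)>0$. In these two cases $h$ is thus positive everywhere, and we may again divide. Finally, the measurable midpoint-convex function $\log H_c$ given by (16) is convex. This proves (iii). ∎

### Proof of proposition 3

Apply (4) at sample size $N=n+m$ and average over the $m$ unobserved draws. This gives $\hat D_m(\mathbf n)=(a/N)\mathbb E_{\mathbf n}[\chi(\Gamma_N/T)]$. Integrating out $\Gamma_N$,

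$$\hat D_m(\mathbf n)=a\int_0^\infty\mathbb E_{\mathbf n}[h(Ty)]\,(1+y)^{-n-m-1}dy. \tag{17}$$

*Part (ii).* By uniqueness in the Hausdorff moment problem, in the variable $1/(1+y)$, the numbers (17) determine the continuous function $y\mapsto\mathbb E_{\mathbf n}[h(Ty)]$. They therefore determine

$$\int_0^\infty y^{z-1}\mathbb E_{\mathbf n}[h(Ty)]\,dy=\mathbb E_{\mathbf n}[T^{-z}]\int_0^\infty s^{z-1}h(s)\,ds,\qquad 0<z<\theta.$$

Both factors on the right are positive and finite. For the first, note that $p(\mathbf n)\mathbb E_{\mathbf n}[T^{-z}]\le\Gamma(z)^{-1}\int u^{z-1}e^{-a\psi(u)}du$ and that $e^{-a\psi(u)}=O(u^{-\theta})$. A moment generating function on an interval determines a law. So the posterior law of $T$ is determined, and with it that of $U_n$.

Equality of the discovery probabilities thus implies, by (2), that $\kappa_{\mathbf n}/\kappa_{\mathbf n'}$ is constant on $(0,\infty)$. By analyticity it is constant on $(-1,\infty)$.

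The function $e^sh(s)-1=(e^{-s}-e^{-\gamma s})/(1-e^{-s})$ is bounded, decays exponentially and has the sign of $\gamma-1$. Hence, as $t\downarrow0$,

$$\kappa_r(t-1)=\Gamma(r)\,t^{-r}\{1+t^r(b_r+o(1))\},\qquad b_r=\frac1{\Gamma(r)}\int_0^\infty s^{r-1}\{e^sh(s)-1\}\,ds\ne0 .$$

Let $c_r$ be the multiplicity of $r$ in $\mathbf n$ minus its multiplicity in $\mathbf n'$. Then $\sum_rrc_r=0$. If $r$ were the least index with $c_r\ne0$, the ratio $\kappa_{\mathbf n}/\kappa_{\mathbf n'}$ at $t-1$ would be a positive constant times $1+c_rb_rt^r+o(t^r)$, which is not constant. So $\mathbf n=\mathbf n'$.

*Part (i).* By (5), $h$ is decreasing, log-convex for $\gamma>1$ and log-concave for $\gamma<1$. By (7), proposition 2 applies to splits in the first case and to mergers in the second. This gives the couplings. By (14), the two posterior laws of $T$ are stochastically ordered, and by the proof of part (ii) they differ. Since $h$ is strictly decreasing, (17) gives the strict inequalities.

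*Part (iii).* The function $\log H_c(s)+(1-c)s=\int_{cs}^s\{\phi'(t)+1\}dt$ never vanishes, and it tends to 0 both as $s\to0$ and as $s\to\infty$. So $\log H_c$ is neither convex nor concave.

If $\mu_{r+2}-2\mu_{r+1}+\mu_r$ had one sign for all $r$ and $u$, the limit in step 4 above would make $\log H_c$ convex or concave. Both signs therefore occur. Since $\chi'>0$, lemma 2 applies to a transfer from $(r+2,r)$ to $(r+1,r+1)$ for some $r$, and to the inverse of such a transfer for some $r$. ∎

### Proof of proposition 4

All constants depend only on $(a,\gamma)$, and $n$ is large.

*Step 1: the posterior law of the unseen species.* Let $Z=(T-S_n)/S_n$. Let $\mathbf p=(p_i)$ be the ranked masses of the unseen species divided by their sum, and let $\mathbf W=(J_j/S_n)_{j\le k}$. The conditional law of $\mathcal N$ given $(Z,\mathbf p)$ depends neither on the prior nor on the sample. In particular, $\hat D_0(\mathbf n)=\mathbb E_{\mathbf n}[Z/(1+Z)]$ and $\mathbb P_{\mathbf n}(K_m^{(n)}=0)=\mathbb E_{\mathbf n}[(1+Z)^{-m}]$.

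For $\nu>0$, let $Q_\nu$ be the law under which $Z$ has density proportional to $z^{\theta-1}(1+z)^{-\theta-\nu}$ and $\mathbf p$ is an independent Poisson–Dirichlet($\theta$) sequence. This describes the masses outside a point $x_0$ of a Dirichlet process with parameter $\nu\delta_{x_0}+\gamma\alpha$. By the Blackwell–MacQueen scheme, $Q_\nu$ gives $\mathcal N$ the law $\mathcal B_{\theta,\nu}$.

Put $Q=Q_{n-\theta}$, and write $Q[\cdot]$ for expectation. Under $Q$, the variable $nZ$ converges in law, with all moments, to a gamma variable $Y$ with shape $\theta$ and unit scale.

We compare the jumps $(s_i)$ of $\tilde\xi$ with those of a gamma CRM, by a change of measure of the kind studied in von Renesse *et al.* (2008). The two jump intensities are $\theta s^{-1}e^{\phi(s)}$ and $\theta s^{-1}e^{-s}$, and their difference is integrable. By the exponential formula for Poisson processes, the first law has density proportional to $\prod_ie^{\phi(s_i)+s_i}$ with respect to the second. The likelihoods agree, so the same holds for the posteriors. With $\Lambda(t,\mathbf p)=\exp\{\sum_i\phi(tp_i)\}$, this density is proportional to

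$$e^T\Lambda(S_n,\mathbf W)\Lambda(S_nZ,\mathbf p).$$

Under the gamma posterior, $T$, $\mathbf W$ and $(Z,\mathbf p)$ are independent, with laws gamma($\theta$), Dirichlet($n_1,\dots,n_k$) and $Q_n$ (Ferguson, 1973). Substitute $T=x(1+Z)$ and integrate out $x$ and $\mathbf W$. Under $\mathbb P_{\mathbf n}$, the pair $(Z,\mathbf p)$ then has density $G/Q[G]$ with respect to $Q$, where

$$G(z,\mathbf p)=\int_0^\infty\Lambda(xz,\mathbf p)\,\omega(dx),\qquad \omega(dx)\propto x^{\theta-1}\mathbb E[\Lambda(x,\mathbf W)]\,dx .$$

Here $\omega$ is a probability measure and $\mathbf W$ has the Dirichlet law above.

By example 2, $e^{-\max(1,\beta)t}\le\Lambda(t,\cdot)\le e^{-\min(1,\beta)t}$. Each moment $\omega_j=\int x^j\omega(dx)$ is therefore bounded above and away from zero, uniformly in $\mathbf n$. The first three derivatives of $\Lambda$ in $t$ are uniformly bounded as well. Put $\delta=\delta(\mathbf n)=\beta\omega_1$. Taylor's formula gives, uniformly in $z\ge0$, $\mathbf p$ and $\mathbf n$,

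$$G(z,\mathbf p)=1-\delta z+\tfrac12\,\omega_2\Big\{\beta^2+\phi''(0)\sum_ip_i^2\Big\}z^2+O(z^3), \tag{18}$$

and likewise $G=1-\delta z+O(z^2)$ and $G=1+O(z)$.

*Step 2: the upper bounds.* The estimate $G=1+O(z)$ shows that every posterior law of $(Z,\mathbf p)$ is within $O(1/n)$ of $Q$. This proves the upper bound in (11).

Let $\delta'=\delta+O(1/n)$. The law $Q_{n-\theta+\delta'}$ has density $G_0/Q[G_0]$ with respect to $Q$, where $G_0=(1+z)^{-\delta'}=1-\delta'z+O(z^2)$. Thus $|G-G_0|\le C(z^2+n^{-2})$. Both $Q[G]$ and $Q[G_0]$ tend to 1, and they differ by $O(n^{-2})$. Hence

$$\Big|\frac G{Q[G]}-\frac{G_0}{Q[G_0]}\Big|\le C(z^2+n^{-2}),\qquad d_{\rm TV}(\mathcal L_{\mathbf n},\mathcal B_{\theta,n-\theta+\delta'})=O(n^{-2}). \tag{19}$$

Take $\delta'=\delta$ and integrate $z/(1+z)$ against the first bound. This gives $\hat D_0(\mathbf n)=\theta/(n+\delta)+O(n^{-3})$, so that $n^*=n-\theta+\delta+O(1/n)$. A second application of (19) proves (9).

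*Step 3: the lower bound in (11).* For $\mathbf n=(n)$, the measure $\omega$ is the gamma law with shape $\theta$ and rate $\beta$, reweighted by the strictly monotone function $e^{\phi(x)+\beta x}$. So $\delta$ is a constant different from $\theta$.

For $\mathbf n=(1,\dots,1)$, we have $|\log\Lambda(x,\mathbf W)+\beta x|\le Cx^2\sum_jW_j^2$ and $\mathbb E[\sum_jW_j^2]=2/(n+1)$. By dominated convergence,

$$\delta\to\theta,\qquad \beta^2\omega_2\to\theta(\theta+1). \tag{20}$$

Under $\mathcal B_{\theta,\nu}$, the probability of no discovery in $n$ draws is $\pi_n(\nu)=(\nu)_n/(\nu+\theta)_n$, which increases with $\nu$. On $[n/2,2n]$ it is at least $e^{-2\theta}$, and its logarithmic derivative is $\sum_{i=0}^{n-1}\theta/\{(\nu+i)(\nu+\theta+i)\}$. Therefore

$$\pi_n'(\nu)\ge(Cn)^{-1}\qquad(n/2\le\nu\le2n). \tag{21}$$

By (19) and (21), the two samples assign probabilities to $\{K_n^{(n)}=0\}$ that differ by at least a positive multiple of $1/n$.

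*Step 4: the bound (10).* Let $\mathbf n=(1,\dots,1)$. If (10) fails, then $d_{\rm TV}(\mathcal L_{\mathbf n},\mathcal B_{\theta',\nu})=o(n^{-2})$ along a subsequence, for some $\theta'$ and $\nu$ depending on $n$.

Under $\mathcal B_{\theta',\nu}$, the strong law gives $K_m^{(n)}/\log m\to\theta'$ almost surely as $m\to\infty$. By step 1, $\mathcal L_{\mathbf n}$ is absolutely continuous with respect to $\mathcal B_{\theta,n-\theta}$. So $\theta'=\theta$, since otherwise the distance would be 1.

Write $\nu=n-\theta+\delta'$. By (19), (21) and the monotonicity of $\pi_n$, we have $\delta'-\delta=O(1/n)$. Passing to a further subsequence, assume that $n(\delta'-\delta)\to\tau$.

Let $\bar G(z)$ be the mean of $G(z,\mathbf p)$ over $\mathbf p$ under $Q$. Since $Q[\sum_ip_i^2]=1/(1+\theta)$, relations (18) and (20) give

$$\bar G(z)-G_0(z)=(\delta'-\delta)z+\{\eta+o(1)\}z^2+O(z^3),\qquad \eta=\frac{\theta\phi''(0)}{2\beta^2}\ne0 .$$

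For $j\in\{1,2\}$, let $F=(1+Z)^{-jn}$. The probabilities of no discovery in $jn$ draws under the two laws differ by

$$\mathbb E_{\mathbf n}[F]-Q_\nu[F]=\frac{Q[(F-Q_\nu[F])(\bar G-G_0)]}{Q[G]} .$$

Multiplied by $n^2$, this converges to

$$\operatorname{Cov}(e^{-jY},\tau Y+\eta Y^2)=\theta q^\theta(q-1)\{\tau+\eta(\theta+1)(q+1)\},\qquad q=\frac1{1+j}.$$

The limit must vanish for both $q=1/2$ and $q=1/3$. This forces $\eta=0$, a contradiction. ∎
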